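# The Price of Causality for Traffic Regulators with Overshoot Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—A deterministic burstiness bound can be enforced with minimum delay without knowledge of future traffic. We ask whether this remains true for the constraint of Kordi Boroujeny and Mark's stochastic regulator: at all times, the fraction of elapsed time during which the output workload has exceeded $\gamma$ must be at most $f(\gamma)$. We compare total delay, on arbitrary finite packet streams, with that of the best clairvoyant schedule. If $f$ takes a value strictly between 0 and 1, no causal regulator that enforces $f$ comes within a constant factor of this benchmark. For integrable $f$, however, we construct a causal regulator that never exceeds the clairvoyant delay and enforces a relaxed bound. Up to a one-packet margin, its output obeys $f$ in increasing convex order, and its overshoot ratio is at most the Hardy–Littlewood transform of $f$. This transform is also the best worst-case guarantee that $f$ itself gives for an aggregate of many flows. For general $f$, the least bound compatible with clairvoyant delay is $\min\{1,\int_\gamma^\infty f(x)\,dx/x\}$, up to rescalings of both axes that depend only on the ratio of link capacity to regulated rate.

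**Index Terms**—Stochastic network calculus, traffic shaper, overshoot ratio, competitive analysis, convex order.

## I. Introduction

A network can promise small delays to a flow only if the burstiness of the flow is limited, and the regulator that imposes the limit adds delay of its own. Two things are therefore asked of a regulator:

1. *Enforcement:* The output must satisfy the negotiated bound, whatever the input.
2. *Efficiency:* Traffic should be delayed no more than the bound makes necessary.

For the $(\sigma,\rho)$ bound of Cruz [2], these goals are compatible. Releasing each packet as early as the bound permits is optimal, even among schedules that know the whole input in advance. Le Boudec [3] proves the existence of such minimal regulators for a broad class of deterministic constraints.

Kordi Boroujeny and Mark [1] introduced a regulator for generalized Stochastically Bounded Burstiness (gSBB) [4]. They replace the probability that the workload exceeds $\gamma$ by a running time average, the *overshoot ratio*, and keep it below a bounding function $f(\gamma)$. To keep delay small, their regulator gives each packet the largest burst parameter that preserves this constraint. Their theorems concern enforcement. On efficiency, they report that a more restrictive version of the rule has slightly *smaller* mean delay in simulation.

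In this paper, we ask how much it matters that such a regulator cannot see the future. The benchmark is the least total delay of any schedule that satisfies $f$. We work in the packet model of [1], make no statistical assumptions on the input, and obtain four results.

1. If $f$ takes a value in $(0,1)$, every causal regulator that enforces $f$ has an unbounded delay ratio (Theorem 1).
2. If $f$ is integrable, the greedy rule matches the benchmark on every input once low workload levels may borrow the unused allowance of higher levels. Apart from Cruz's packet margin, the output satisfies the Hardy–Littlewood transform $f^*$ of $f$ (Theorem 2). For exponential $f$, this costs a factor $e$, and a factor 1.46 is unavoidable in the tail.
3. In the worst case over many multiplexed flows, this relaxation costs only the packet margin. Flows that satisfy $f$ guarantee no more than $f^*$ for their aggregate, and our regulated flows still guarantee $f^*$ (Theorem 3).
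4. For every $f$, we determine the necessary relaxation up to constant rescalings (Theorems 1 and 4). In particular, a bounded delay ratio is compatible with some nontrivial overshoot bound if and only if $\int_1^\infty f(x)\,dx/x<\infty$.

To our knowledge, these are the first delay guarantees on arbitrary inputs for the overshoot constraint. The closest problem we know is percentile billing, for which Golubchik *et al.* [5] give an optimal offline algorithm and a negative result for online algorithms. That problem concerns one quantile of the volume sent per slot. Here all quantiles of a queue workload are constrained at all times.

Several ideas come from other settings. Matching a clairvoyant benchmark by relaxing a constraint is resource augmentation [6]. Our main proof adapts the tight-set argument for greedy algorithms on polymatroids [7]; see [8] for recent work on majorization in online polymatroid allocation. The lower bounds use increasing inputs, as in one-way trading [9]. The transform $f^*$ goes back to [10] and is also called the buffered probability of exceedance [11]. Theorem 3 is a sample-path analogue of the asymptotic equivalence of worst-case value-at-risk and expected shortfall [12].

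Section II describes the model, and Section III gives the lower bounds. Section IV develops the borrowing regulator. Section V treats general bounding functions. Examples appear in Section VI and conclusions in Section VII. Proofs are in the appendices.

## II. Background on Traffic Regulation

### A. Packets and Workloads

Fix a rate $\rho>0$, a link capacity $C>\rho$ and a maximum packet length $L_{\max}$, and let
$$\delta=(1-\rho/C)L_{\max}.$$
If $A(s,t;R)$ is the volume of a stream $R$ in $[s,t]$, its workload is
$$W_\rho(t;R)=\max_{0\le s\le t}\,[A(s,t;R)-\rho(t-s)].\tag{1}$$

An *input* $R_{\rm i}$ is a finite sequence of packets with start times $s_j\ge0$ and lengths $L_j\in(0,L_{\max}]$, where $s_{j+1}\ge s_j+L_j/C$. A *schedule* assigns departure times
$$t_j\ge\tilde s_j:=\max\{s_j,b_{j-1}\},\qquad b_j:=t_j+L_j/C,\qquad b_0:=0,$$
and so defines an output $R_{\rm o}$. Packets arrive and depart at rate $C$. We write
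$$X(t)=W_\rho(t;R_{\rm i}),\qquad Y(t)=W_\rho(t;R_{\rm o}),\qquad B(t)=A(0,t;R_{\rm i})-A(0,t;R_{\rm o}).$$
Thus $B$ is the backlog in the regulator. The *total delay* is
$$D=\sum_jL_j(t_j-s_j)=\int_0^\infty B(t)\,dt.$$

Packet $j$ is *held* if $t_j>\tilde s_j$. Let $\bar b_j$ be the end of the period of uninterrupted transmission that contains packet $j$. A schedule is *work-conserving* if $Y>0$ on every interval $[\tilde s_j,t_j)$.

**Proposition 1.** Every schedule has the following properties.

(a) $X\le B+Y$, with equality if the schedule is work-conserving.

(b) If $B(t)>0$, there is a held packet $j$ with $t\in[\tilde s_j,\bar b_j)$ and $Y(t)\ge Y(t_j)$. If $t\ge t_j$, then also $B(t)\le B(t_j)$.

A source or shaper *tracks* a right-continuous step function $z\ge0$ if it starts a packet as soon as one is available, its link is free, and its output workload is at most $z(t)$. A shaper that tracks is work-conserving. Cruz's regulator tracks the constant $\sigma$.

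### B. Overshoot Constraint and Delay Benchmark

A *bounding function* is a nonincreasing, right-continuous $f:[0,\infty)\to[0,1]$. As in [1], levels below the packet margin are unconstrained, so $f=1$ on $[0,\delta)$. The overshoot duration of a path $Z$ is
$$O_\gamma(t;Z)=|\{u\in[0,t]:Z(u)>\gamma\}|,$$
where $|\cdot|$ denotes Lebesgue measure. We say that $Z$ *conforms* to $f$ if
$$O_\gamma(t;Z)\le t f(\gamma)\qquad\text{for all }t,\gamma\ge0.\tag{2}$$
This is the constraint of [1, Theorem 2], which imposes it on a finite range of levels.

For a given input, $D_f^*$ is the infimum of $D$ over all schedules whose output workload conforms to $f$. It is finite, because tracking 0 gives $Y\le\delta$.

A *regulator* is a causal scheduling rule: its output up to time $t$ depends only on the packets with $s_j\le t$. It *enforces* a function $g$ if $Y$ conforms to $g$ for every input. It is *$r$-competitive* for $f$ if $D\le rD_f^*$ for every input.

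We will use three functions derived from $f$:
$$F(c)=\int_c^\infty f(x)\,dx,\qquad H(y)=\int_y^\infty\frac{f(x)}x\,dx,\qquad Q(p)=|\{\gamma:f(\gamma)>p\}|.$$
Note that $Q(p)>\gamma$ if and only if $f(\gamma)>p$.

## III. Analysis of Causal Regulators

Suppose that the input workload stays just above a level $y$ until the allowance in (2) is used up. So far the input conforms, so a competitive regulator cannot delay it. If the workload now rises much higher, the regulator must hold back a large volume or violate the bound. A clairvoyant schedule would have saved the allowance by delaying the earlier traffic slightly. The following theorem quantifies this conflict.

**Theorem 1.** Suppose that a regulator enforces $g$ and is $r$-competitive for $f$, where $1\le r<\infty$. Let $y\ge\delta$.

(a) If $0<f(y)<1$ and $f(\gamma)>f(y)$ for all $\gamma<y$, then $g(y)>f(y)$.

(b) If $r=1$, then $g(y)\ge\frac14\min\{1,H(y)\}$. If $H(y)=\infty$, then $g(y)\ge1$ whatever the value of $r$.

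(c) If $r=1$ and $f(\gamma)=\min\{1,\kappa e^{-\theta\gamma}\}$ with $\theta>0$, then $\liminf_{\gamma\to\infty}g(\gamma)/f(\gamma)>1.46$.

These bounds also hold for regulators with a fixed finite look-ahead time, and for randomized regulators whose delay and overshoot guarantees hold in expectation.

The proof is in Appendix B and uses inputs with short packets.

If $f$ takes a value $p\in(0,1)$, then part (a) applies at $y=\min\{\gamma:f(\gamma)\le p\}$. Hence no regulator that enforces $f$ has a finite competitive ratio. The remaining bounding functions take only the values 0 and 1. They describe deterministic constraints, for which minimal regulators exist [3].

## IV. The Borrowing Regulator

Throughout this section, we assume $F(0)<\infty$.

### A. Operational Principles

Constraint (2) keeps a separate account for each level. The account at $\gamma$ earns time at rate $f(\gamma)$ and spends it while the workload exceeds $\gamma$. We relax the constraint so that an overdraft at one level may be covered by higher levels.

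A *profile* is a nondecreasing function $a:[0,\infty)\to[0,\infty]$ that equals $\infty$ from some time on. Define
$$\psi(z,c)=(z-c)^+-F(c),\qquad G(Z,a)=\int_0^\infty\psi(Z(t),a(t))\,dt,\qquad\Delta(Z)=\sup_aG(Z,a),$$
where $\psi(z,\infty)=0$.

**Definition 1.** A path $Z$ is *admissible* if $G(Z,a)\le0$ for every profile $a$.

Let $\tau_\gamma=|\{t:a(t)\le\gamma\}|$. Since $\psi(z,c)=\int_c^\infty(\mathbf 1\{z>\gamma\}-f(\gamma))\,d\gamma$, Fubini's theorem gives
$$G(Z,a)=\int_0^\infty\big[O_\gamma(\tau_\gamma;Z)-\tau_\gamma f(\gamma)\big]\,d\gamma.\tag{3}$$
Thus admissibility requires a nonnegative total balance whenever higher accounts are inspected no earlier than lower ones. By (3), every path that conforms to $f$ is admissible.

There is a partial converse. If $Z$ is admissible, the profile equal to $c$ before time $t$ and to $\infty$ afterwards gives
$$\frac1t\int_0^t(Z(u)-c)^+\,du\le F(c)\qquad\text{for all }t>0,\ c\ge0.\tag{4}$$
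By Markov's inequality, any path satisfying (4) conforms to the *Hardy–Littlewood transform*
$$f^*(\gamma)=\min\Big\{1,\ \inf_{0\le c<\gamma}\frac{F(c)}{\gamma-c}\Big\},\tag{5}$$
where $f^*(\gamma)=1$ for $\gamma\le0$.

### B. Release Rule and Delay Guarantee

Suppose that packets $1,\dots,j-1$ have been scheduled. Let $Y_{j,u}$ be the output workload that results if packet $j$ departs at time $u$ and nothing is sent after it. The *borrowing regulator* chooses
$$t_j=\min\{u\ge\tilde s_j:\ Y_{j,u}-\delta\text{ is admissible}\}.\tag{6}$$
This test involves only the first $j$ packets. It covers the entire path, including the time the workload takes to drain.

**Theorem 2.** Let $F(0)<\infty$. The minimum in (6) exists, and the following hold for every input.

(a) $\Delta(X-\delta)\le D\le\Delta(X)\le D_f^*$. In particular, the regulator is 1-competitive for $f$.

(b) The path $Y-\delta$ satisfies (4). In particular, the regulator enforces $\gamma\mapsto f^*(\gamma-\delta)$.

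The proof is in Appendix C. Part (a) applies to every prefix of the input, although the best clairvoyant schedule may change from one prefix to the next. It also shows that an input whose workload conforms to $f$ is never delayed.

Part (b) is a bound in increasing convex order. Let $\xi\ge0$ be a random variable with $\mathsf P\{\xi>\gamma\}=f(\gamma)$. Then, for every nondecreasing convex $\varphi$,
$$\frac1t\int_0^t\varphi\big((Y(u)-\delta)^+\big)\,du\le\mathsf E\,\varphi(\xi).$$
Up to the margin $\delta$, the bounds that $f$ gives on time-averaged moments and exponential moments are therefore unchanged.

*Remark.* Suppose that $f$ is a step function with breakpoints $0=T_0<\dots<T_M$. Then $\psi(z,\cdot)$ is convex between breakpoints and nonincreasing beyond $T_M$. Round values above $T_M$ down to $T_M$, leaving $\infty$ fixed, and round all other values without bias to adjacent breakpoints using one common uniform variable. This preserves monotonicity and does not decrease the expectation of $G$. Hence only profiles with values in $\{T_0,\dots,T_M,\infty\}$ need to be tested. The past then enters (6) only through the current workload and $M+1$ numbers: the supremum of the integral so far over such profiles that have not exceeded $T_i$, for each $i$.

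### C. Multiplexed Flows

Let $n$ flows share a first-come first-served link of rate $n\rho$, and let $W$ be its workload. The virtual delay at this link is $W/(n\rho)$. No independence is assumed.

**Theorem 3.** Let $F(0)<\infty$ and $\gamma>0$.

(a) If every flow has passed through its own borrowing regulator, then $O_{\gamma+\delta}(t;W/n)\le tf^*(\gamma)$ for all $n$ and $t$.

(b) Let $0<\gamma'<\gamma$ and $0<q'<f^*(\gamma)$. For every sufficiently large $n$, there are $n$ flows whose workloads each conform to $f$, and a time $t>0$, such that $O_{\gamma'}(t;W/n)\ge q't$.

The proof is in Appendix D. Thus, for worst-case delay guarantees that must hold for any number of flows, replacing (2) by the borrowing rule costs only the packet margin.

## V. General Bounding Functions

The borrowing regulator requires $f$ to be integrable. This excludes the heaviest tails that gSBB can describe. A different regulator covers every $f$ and attains the lower bound of Theorem 1(b) up to constants.

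Choose the time unit so that $\rho=1$, and suppose that $H$ is finite on $(0,\infty)$. For integers $k$, let
$$\epsilon=\tfrac18\min\{1,C-1\},\qquad\Lambda=65/\epsilon,\qquad f_k=f(\epsilon2^k),\qquad\lambda_k=\Lambda f_k.$$
Let $k_0$ be the least integer such that $2^{k_0}\ge L_{\max}$ and $\sum_{k\ge k_0}\lambda_k\le1/4$. Put $\sigma_0=2^{k_0}$.

For each $k\ge k_0$, the regulator opens *$k$-windows*, which are intervals $[u,u+2^k)$. The $m$th $k$-window opens at the first time $t$ at which

- the previous $k$-window, if any, has ended,
- $X(t)\ge2^k$, and
- $\lambda_kt\ge m2^k$.

The *window regulator* tracks
$$\sigma(t)=\max\big(\{\sigma_0\}\cup\{2^{k+1}:\text{a $k$-window is open at }t\}\big).$$

**Theorem 4.** Let $K=4160\max\{1,\rho/(C-\rho)\}$. For every bounding function $f$, there is a regulator that is 1-competitive for $f$ and enforces
$$g(y)=\min\{1,\,K\,H(y/K)\}.$$

If $H$ is infinite, the bound is vacuous and no shaping is needed. Otherwise the window regulator has these properties, as shown in Appendix E. Together with Theorem 1(b), this gives a dichotomy.

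**Corollary 1.** If $\int_1^\infty f(x)\,dx/x<\infty$, some 1-competitive regulator enforces a bound that tends to zero. Otherwise no regulator with a finite competitive ratio can guarantee an overshoot ratio bounded away from 1 at any level.

## VI. Examples

*Log-concave bounds.* If $f$ is integrable and log-concave, then $f^*\le ef$ wherever $f>0$. Indeed, at such a point $\gamma>0$ there is $\theta\ge0$ with $f(x)\le f(\gamma)e^{-\theta(x-\gamma)}$ for all $x$. If $\theta\gamma\le1$, then $1=f(0)\le ef(\gamma)$. Otherwise take $c=\gamma-1/\theta$ in (5).

*Exponential bounds.* For $f(\gamma)=\min\{1,\kappa e^{-\theta\gamma}\}$, the factor by which $f$ must be multiplied to match the clairvoyant delay lies between $1.46$ and $e^{1+\theta\delta}$. The upper bound amounts to an extra burst allowance of $h=\delta+1/\theta$.

Suppose instead that $g(\gamma)=\min\{1,\kappa e^{-\theta\gamma}\}$ must be enforced exactly, where $\kappa\ge e^{1+2\theta\delta}$. The borrowing regulator for $f=g(\cdot+h)$ enforces $g$. With subscripts indicating the bounding function,
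$$\psi_f(z,c)\le\psi_g(z,c+h)+h\mathbf 1\{z>0\},\qquad|\{X>0\}|=\sum_jL_j/\rho.$$
Theorem 2 therefore gives $D\le D_g^*+(h/\rho)\sum_jL_j$. Although the delay ratio is unbounded, the mean delay per bit exceeds the clairvoyant value by at most $h/\rho$ on every input.

*Power laws.* Let $f(\gamma)=\min\{1,(\gamma/\gamma_0)^{-\alpha}\}$ with $\gamma_0\ge\delta$. For $\alpha>1$, taking $c=\gamma(\alpha-1)/\alpha$ in (5) gives $f^*\le(\alpha/(\alpha-1))^\alpha f$. For $0<\alpha\le1$, Theorem 4 shows that a constant multiple of $f$ still suffices.

## VII. Conclusion

When $f$ takes a value in $(0,1)$, no causal regulator can enforce it and stay within a constant factor of the minimum total delay. For integrable $f$, allowing levels to borrow from higher ones lets a greedy rule match the clairvoyant delay. Up to the packet margin, this preserves the convex bounds given by $f$ and the worst-case guarantee for large aggregates. For general $f$, the necessary relaxation is governed by $\int_\gamma^\infty f(x)\,dx/x$.

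These results concern total delay and time-averaged overshoot. They do not assert optimality for each packet or bound the overshoot probability at a fixed instant. We have not determined the exact single-flow factor for exponential bounds, and the constant in Theorem 4 is not optimized.

## Appendix A: Proof of Proposition 1

(a) We have $A(s,t;R_{\rm i})=A(s,t;R_{\rm o})+B(t)-B(s)$ and $B\ge0$. By (1), $X\le B+Y$.

For a work-conserving schedule, let $s$ be the last time in $[0,t]$ at which $B=Y=0$. Then $Y>0$ almost everywhere on $(s,t)$, so $Y(t)=A(s,t;R_{\rm o})-\rho(t-s)$. Hence
$$B(t)+Y(t)=A(s,t;R_{\rm i})-\rho(t-s)\le X(t).$$

(b) If $B(t)>0$, then $t\in[\tilde s_i,b_i)$ for some $i$. If $t<t_i$, take $j=i$ and note that $Y$ does not increase on $[t,t_i]$.

Otherwise let $j$ be the first packet of the uninterrupted transmission period containing $t$. During this period $Y$ increases and $B$ does not, so $B(t_j)\ge B(t)>0$. Hence $t_j>s_j$. Since $j=1$ or $t_j>b_{j-1}$, packet $j$ is held. ∎

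## Appendix B: Proof of Theorem 1

**Lemma B.1.** Under the hypotheses of Theorem 1, let $y<x_1<\dots<x_m$ and $\tau_1,\dots,\tau_m>0$. Put
$$\Theta_k=1+\sum_{i\le k}\tau_i,\qquad\ell_k(\gamma)=\sum_{i\le k:\ x_i>\gamma}\tau_i.$$
Let $d_0=0$ and $d_k\ge\int_0^\infty(\ell_k(\gamma)-\Theta_kf(\gamma))^+d\gamma$ for $1\le k\le m$. Then
$$\Theta_m\,g(y)\ge\sum_{k=1}^m\Big[\tau_k-r\,\frac{d_k-d_{k-1}}{x_k-y}\Big].\tag{7}$$

*Proof.* For large $n$, define an input $I_k$ with packets of length $1/n$. The source is silent before time $n$. It tracks $x_i$ during phase $i$, which is $[n\Theta_{i-1},n\Theta_i)$, for $i=1,\dots,k$, and then stops. After an initial time $O(1)$ in phase $i$, we have $X\in[x_i,x_i+1/n]$. After phase $k$, the workload drains in time $O(1)$.

We first show that
$$\limsup_{n\to\infty}D_f^*(I_k)/n\le d_k.\tag{8}$$
Fix $\eta\in(0,\delta)$. Let $x(s)=x_i$ on $[\Theta_{i-1},\Theta_i)$, and define
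$$\zeta(s)=\min\Big\{x(s),\ Q\Big(\frac{\Theta_k+\eta-s}{\Theta_k}\Big)\Big\},\qquad1\le s<\Theta_k.$$
This function is nondecreasing. It exceeds $\gamma$ on a final interval of length $\min\{\ell_k(\gamma),(\Theta_kf(\gamma)-\eta)^+\}$. Hence $\int(x-\zeta)\le d_k+\eta x_k$.

Choose a nondecreasing step function $z$ with $(\zeta-2\eta)^+\le z\le(\zeta-\eta)^+$ except at its finitely many jumps. Let a shaper track $z(t/n)$ until time $n\Theta_k$, and track 0 afterwards. During the phases, $Y(t)\le z(t/n)+1/n$. Moreover, $Y(t)\ge z(t/n)$ outside a set of measure $O(1)$. By Proposition 1(a), the delay is at most $n(d_k+O(\eta))+O(1)$.

For $\gamma\ge\delta$ and $n>1/\eta$, the set $\{Y>\gamma\}$ is contained in
$$\big[\,n\Theta_k(1-f(\gamma))+n\eta,\ \ n\Theta_k+O(1)\,\big],$$
where the $O(1)$ term is uniform in $\gamma$. For large $n$, the ratio of the left endpoint to the right is at least $1-f(\gamma)$. Thus $Y$ conforms to $f$. Letting $\eta\downarrow0$ proves (8).

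Now run the given regulator on $I_m$. Let $nu_i$ be the time in phase $i$ during which $Y\le y$. At these times $B\ge X-y$. By causality, the regulator behaves in the same way on $I_k$ during the first $k$ phases. Competitiveness and (8) give
$$\sum_{i\le k}(x_i-y)u_i\le rd_k+o(1),\qquad k=1,\dots,m.$$
Put $w_k=1/(x_k-y)$ and $w_{m+1}=0$. Multiplying the $k$th inequality by $w_k-w_{k+1}>0$ and summing gives
$$\sum_ku_k\le r\sum_kw_k(d_k-d_{k-1})+o(1).$$
Enforcement gives $\sum_k(\tau_k-u_k)\le\Theta_mg(y)$, and (7) follows.

A fixed look-ahead affects the comparison of $I_k$ and $I_m$ only during a time $O(1)$. For a randomized regulator, replace $u_i$ by its expectation. ∎

*Proof of Theorem 1(a).* Put $p=f(y)$. Fix $x_2>y$ with $f(x_2)>0$, and let $0<\tau_2\le f(x_2)$. For $x_1\in(y,x_2)$, take $\tau_1=f(x_1)/(1-f(x_1))$. Use the least permitted values of $d_1$ and $d_2$. Then $d_1=0$, and levels above $x_1$ contribute nothing to $d_2$.

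In the limit $x_1\downarrow y$, we have $\tau_1+\tau_2-\Theta_2p=(1-p)\tau_2$ and
$$d_2=\int_0^y\big[(1-p)\tau_2-\Theta_2(f(\gamma)-p)\big]^+d\gamma\le\tau_2\,|\{\gamma<y:f(\gamma)-p<\tau_2\}|.$$
Since $f>p$ on $[0,y)$, this is $o(\tau_2)$ as $\tau_2\downarrow0$. By (7),
$$\Theta_2(g(y)-p)\ge(1-p)\tau_2-o(\tau_2),$$
which is positive for small $\tau_2$.

*Proof of (b).* Take $\beta>r+1$, $x_k=\beta^{k-1}x_1$ and $\tau_k=f(x_k)$, keeping only the indices with $\tau_k>0$. Since $\tau_k\le f(\gamma)$ for $\gamma<x_k$, we may use $d_k=\sum_{i<k}x_i\tau_i$. Then $d_1=0$ and, for $k\ge2$,
$$\frac{d_k-d_{k-1}}{x_k-y}\le\frac{\tau_{k-1}}{\beta-1}.$$
With $S=\sum_{k\le m}\tau_k$, inequality (7) gives
$$g(y)\ge\Big(1-\frac r{\beta-1}\Big)\frac S{1+S}.$$
The full series satisfies $\sum_kf(x_k)\ge H(x_1)/\ln\beta$. Let $m\to\infty$ and $x_1\downarrow y$. For $r=1$ and $\beta=4$, we obtain
$$g(y)\ge\frac{2\min\{1,H(y)\}}{3(1+\ln4)}\ge\frac14\min\{1,H(y)\}.$$
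If $H(y)=\infty$, then $g(y)\ge1-r/(\beta-1)$ for every large $\beta$, so $g(y)\ge1$.

*Proof of (c).* Let $p=f(y)<4/7$. Take $x_2=y+(\ln2)/\theta$, $x_3=y+(\ln4)/\theta$ and $\tau_k=f(x_k)$, so that we may use $d_1=0$. Let $x_1\downarrow y$, and put $\phi(s)=s\ln s-s+1$. Using $\Theta_k\ge1$ and integrating, we may take
$$\theta d_2=p\,\phi(\tfrac32),\qquad\theta d_3=p\,\phi(\tfrac74)+\tfrac p2\,\phi(\tfrac32).$$
Then (7) gives
$$\Big(1+\frac{7p}4\Big)\frac{g(y)}p\ge\frac74-\frac{\phi(3/2)}{\ln2}-\frac{\phi(7/4)-\phi(3/2)/2}{\ln4}>1.467.$$
Let $y\to\infty$. ∎

## Appendix C: Proof of Theorem 2

We construct one profile that certifies that all of the regulator's delay is necessary. Write $Y_j=Y_{j,t_j}$ and $Y_0=0$.

**Lemma C.1.** The minimum in (6) exists, the schedule is work-conserving, and $Y-\delta$ is admissible.

*Proof.* The path $Y_0-\delta$ is admissible. Assume that $Y_{j-1}-\delta$ is admissible, and let $u_0$ be the first time at or after $\tilde s_j$ at which $Y_{j-1}=0$. A packet sent at $u_0$ raises the workload to at most $\delta$. Hence
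$$(Y_{j,u_0}-\delta)^+=(Y_{j-1}-\delta)^+,$$
and $u_0$ is feasible in (6).

The feasible set is closed, since $G(Y_{j,u}-\delta,a)$ is continuous in $u$ for each $a$. Thus $t_j$ exists and $t_j\le u_0$, so $Y>0$ on $[\tilde s_j,t_j)$. Induction completes the proof. ∎

**Lemma C.2.** Let $a$ be a profile and let $0\le c<\infty$. Suppose that $a\le c$ on $[0,v)$ and $Z\ge c+F(c)$ on $[v,w)$. Replacing $a$ by $\min\{a,c\}$ on $[0,w)$ gives a profile and does not decrease $G(Z,a)$.

*Proof.* The new function is nondecreasing and differs from $a$ only on $[v,w)$. Since $f\le1$, the function $c\mapsto c+F(c)$ is nondecreasing. For $z\ge c+F(c)$ and $c'\ge c$, it follows that
$$\psi(z,c')=\max\{z-c'-F(c'),\,-F(c')\}\le z-c-F(c)=\psi(z,c).\qquad∎$$

Call a profile *tight* if $G(Y-\delta,a)=0$.

**Lemma C.3.** For every held packet $j$, there is a tight profile $a_j$ with $a_j\le Y(t_j)$ on $[0,\bar b_j)$.

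*Proof.* Let $u\in[\tilde s_j,t_j)$ and $Z_u=Y_{j,u}-\delta$. By (6), there is a profile $a^u$ with $G(Z_u,a^u)>0$.

On $[0,u]$, the path $Z_u$ agrees with the admissible path $Y_{j-1}-\delta$. Testing the latter against $a^u$, changed to $\infty$ after $u$, shows that $[0,u]$ contributes at most zero to $G(Z_u,a^u)$. The integrand is therefore positive at some $v>u$. With $c_u=a^u(v)$, this means
$$c_u+F(c_u)<Z_u(v).$$

After time $u$, the path $Z_u$ increases until $w=u+L_j/C$ and is nonincreasing thereafter. If $v<w$, apply Lemma C.2. In either case we obtain
$$G(Z_u,a^u)>0,\qquad a^u\le c_u\ \text{ on }[0,w),\qquad c_u+F(c_u)<Z_u(w).$$
Choose a time later than $b_j$ by which all the workloads $Y_{j,u}$, $u\le t_j$, have drained. Setting every $a^u$ to $\infty$ after this time preserves the three properties.

By Helly's selection theorem, there is a sequence $u\uparrow t_j$ along which $a^u$ converges pointwise in $[0,\infty]$ to a profile $a$, and the bounded numbers $c_u$ converge to some $c$. Bounded convergence gives
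$$G(Y_j-\delta,a)\ge0,\qquad a\le c\ \text{ on }[0,b_j),\qquad c+F(c)\le Y(b_j)-\delta\le Y(t_j).$$

Later packets only increase the workload, so $G(Y-\delta,a)\ge0$. Since $Y$ increases on $[b_j,\bar b_j)$, Lemma C.2 applies to $Y-\delta$ on that interval. It yields a profile $a_j$ with $G(Y-\delta,a_j)\ge0$ and $a_j\le c\le Y(t_j)$ on $[0,\bar b_j)$. By Lemma C.1, this profile is tight. ∎

*Proof of Theorem 2.* Part (b) follows from Lemma C.1, (4) and (5).

Consider any schedule, with output workload $Z$ and delay $D'$. The function $\psi$ is nondecreasing and 1-Lipschitz in its first argument. Proposition 1(a) therefore gives, for every constant $h$ and profile $a$,
$$G(X-h,a)\le G(Z-h,a)+D'.$$
Taking $h=0$ and a schedule that conforms to $f$ proves $\Delta(X)\le D_f^*$. Taking $h=\delta$ and the borrowing schedule proves $\Delta(X-\delta)\le D$.

It remains to prove $D\le\Delta(X)$. For any two profiles,
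$$G(Y-\delta,\min\{a,a'\})+G(Y-\delta,\max\{a,a'\})=G(Y-\delta,a)+G(Y-\delta,a').$$
Both terms on the left are at most zero, so the minimum of two tight profiles is tight.

Let $a$ be the minimum of the profiles $a_j$ of Lemma C.3, with $a\equiv\infty$ if no packet is held. Then $a$ is tight. By Proposition 1(b), $a(t)\le Y(t)$ whenever $B(t)>0$. Since $B=X-Y$, it follows that
$$B=(X-a)^+-(Y-a)^+$$
at all times. Integrating gives
$$D=G(X,a)-G(Y,a)\le G(X,a)-G(Y-\delta,a)=G(X,a)\le\Delta(X).\qquad∎$$

## Appendix D: Proof of Theorem 3

(a) By (1), $W$ is at most the sum of the $n$ output workloads. By Theorem 2(b) and the convexity of $z\mapsto(z-c)^+$, the path $W/n-\delta$ satisfies (4). It therefore conforms to $f^*$.

(b) Put $q=f^*(\gamma)$ and $c=Q(q)$. Then
$$\int_0^qQ(p)\,dp=\int_0^\infty\min\{f(x),q\}\,dx=qc+F(c)\ge q\gamma.$$
The last step is immediate if $c\ge\gamma$ and follows from (5) otherwise.

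Fix $0<\eta<\min\{\delta,\gamma-\gamma'\}$, and let $z_i=(Q(iq/n)-\eta)^+$ for $i=1,\dots,n$. Their mean is at least $q^{-1}\int_{q/n}^qQ-\eta$, which exceeds $\gamma'$ for large $n$. Fix such an $n$.

All flows use packets of length $\eta$ and are silent before a time $t_0$. They are then active for a time $w$, divided into slots of length $P$. In slot $k$, flow $l$ tracks $z_{l+k}$, with indices modulo $n$. There is a constant $\omega$, independent of $P$ and $w$, that bounds both the time needed to settle within $[z,z+\eta]$ for a new target $z$ and the final draining time.

While the flows are active, each individual workload vanishes only at isolated instants. Taking $s=t_0$ in (1) therefore shows that $W$ is at least their sum. Hence $W/n>\gamma'$ for a time at least $w(1-\omega/P)$.

We now check conformance at a level $x\ge\delta$. If $z_i+\eta>x$, then $Q(iq/n)>x$, so $i<nf(x)/q$. A flow can exceed $x$ only in a slot with such a target or within time $\omega$ after it. Its overshoot duration up to time $t_0+s$ is thus at most
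$$\frac{f(x)}q\Big(1+\frac\omega P\Big)\big(\min\{s,w\}+nP\big).\tag{9}$$

Choose $q''\in(q',q)$, and then choose $P$ so large that
$$(1+\omega/P)q''<q,\qquad(1-\omega/P)q''>q'.$$
Define $t_0$ by $w=q''(t_0+w)$. Then $\min\{s,w\}\le q''(t_0+s)$ for all $s\ge0$. For large $w$, (9) is consequently at most $(t_0+s)f(x)$, so every flow conforms. The claim follows with $t=t_0+w$. ∎

## Appendix E: Proof of Theorem 4

We use the notation of Section V, in which $\rho=1$ and $K=8\Lambda$. The window regulator is causal and work-conserving, so $X=B+Y$. At most $\lambda_kt/2^k$ of the $k$-windows have opened by time $t$. Monotonicity of $f$ gives $f_k\ln2\le\int_{\epsilon2^{k-1}}^{\epsilon2^k}f(x)\,dx/x$, and hence
$$\sum_{k:\ 2^k\ge x}\lambda_k\le2\Lambda H(\epsilon x/2).\tag{10}$$

### A. Overshoot Bound

Let $y\ge2\sigma_0$ and suppose that $Y(t)>y$. If the last packet to start before $t$ started at $u$, then
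$$y<Y(u)+L_{\max}-(t-u).$$
Thus $Y(u)>\sigma_0$, and $u$ lies in a $k$-window with $Y(u)\le2^{k+1}$. It follows that $y+(t-u)<3\cdot2^k$.

Every overshoot instant therefore lies within time $4\cdot2^k$ after the opening of a $k$-window with $2^k>y/3$. By (10),
$$O_y(t;Y)\le4t\sum_{k:\ 2^k>y/3}\lambda_k\le tKH(\epsilon y/8).$$

For $y<2\sigma_0$, the same final bound holds because $KH(\epsilon y/8)\ge1$. To see this, note that the minimality of $k_0$ leaves two cases.

- If $\sum_{k\ge k_0-1}\lambda_k>1/4$, apply (10) with $x=\sigma_0/2$.
- If $\sigma_0<2L_{\max}$, then $\delta\ge4\epsilon L_{\max}$ gives $\epsilon y/8<\delta/8$. Since $f=1$ below $\delta$, we have $H(\epsilon y/8)\ge\ln8$.

Finally, $1/K\le\epsilon/8$, so the regulator enforces the stated bound.

### B. Delay Bound

Let $Z$ be the output workload of any schedule that conforms to $f$. By Proposition 1(a), its delay is at least $\int(X-\min\{X,Z\})$. The delay of the window regulator is $\int(X-Y)$. It therefore suffices to prove
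$$\int_0^\infty(\min\{X,Z\}-Y)^+dt\le\int_0^\infty(Y-Z)^+dt.\tag{11}$$

For $k\ge k_0$, call $v$ a *$k$-refusal* if $X(v)\ge2^k$ and no $k$-window is open at $v$. When such times exist, let $v_k<\infty$ be their supremum. Let $\mathcal K$ be the finite set of these $k$ for which $Z(t)\ge2^k$ at some $t\le4v_k$. We show that
$$S=16\sum_{k\in\mathcal K}2^kf_kv_k$$
lies between the two sides of (11).

*The left side is at most $S$.* Suppose that $w=\min\{X(t),Z(t)\}-Y(t)>0$, so that $B(t)\ge w$. We claim that there is a time $v$ with
$$t\le4v,\qquad\sigma(v)<Y(v)\le Y(t)+w/2,\qquad B(v)\ge w/2.\tag{12}$$
Take $j$ from Proposition 1(b). If $t<t_j$, then $v=t$ works.

Otherwise the link is busy throughout $[t_j,t]$. Since packet $j$ was held, $Y(t_j)\ge\sigma_0$. Every later packet in this period therefore starts in a window. If that window is a $k$-window, the packet takes time at most $2^k$ to transmit. Hence
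$$t-t_j\le L_{\max}/C+2t\sum_{k\ge k_0}\lambda_k\le L_{\max}/C+t/2.$$
Also $t_j\ge\sigma_0/(C-1)>L_{\max}/C$, so $t<4t_j$. By Proposition 1(b) and continuity, any $v<t_j$ sufficiently close to $t_j$ satisfies (12).

Now choose $k$ with $2^k\le Y(v)+w/2<2^{k+1}$. By (12),
$$k\ge k_0,\qquad X(v)\ge2^k,\qquad\sigma(v)<2^{k+1},\qquad Z(t)\ge Y(t)+w\ge2^k.$$
Thus $v$ is a $k$-refusal, $t\le4v_k$ and $k\in\mathcal K$. Since $w<2^{k+2}$, the left side of (11) is at most
$$\sum_{k\in\mathcal K}2^{k+2}\,|\{t\le4v_k:Z(t)\ge2^k\}|\le\sum_{k\in\mathcal K}2^{k+2}\cdot4v_kf_k=S.$$

*The right side is at least $S$.* Fix $k\in\mathcal K$. The workload $Z$ reaches $2^k$ by time $4v_k$ and falls at rate at most 1. It then stays above $\epsilon2^k$ for a time at least $2^{k-1}$. Conformance gives
$$2^{k-1}\le f_k(4v_k+2^{k-1}).$$
Since $f_k\le\lambda_k\le1/4$, we obtain $f_kv_k\ge2^k/16$, and so $\lambda_kv_k/2^k\ge2$.

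At a $k$-refusal $v$, only the third opening condition can fail. More than $\lambda_kv/2^k-1$ of the $k$-windows have therefore been completed. The number completed by time $v_k$ is thus at least
$$\lambda_kv_k/2^k-1\ge\lambda_kv_k/2^{k+1}.$$

Let $t$ lie in the open middle half of a $k$-window that opened at $u$. At any instant of $[u,t]$ at which the link is idle, either $Y>2^{k+1}$ or $Y=X\ge2^k-(t-u)$. While the link is busy, $Y$ rises at rate $C-1$. Hence
$$Y(t)\ge\min\{2^k-(t-u),\ (C-1)(t-u)\}>\epsilon2^{k+1}.$$

Each middle half has length $2^{k-1}$. For every $\gamma\in[\epsilon2^k,\epsilon2^{k+1})$, it follows that
$$|\{t:Z(t)\le\gamma<Y(t)\}|\ge O_\gamma(v_k;Y)-O_\gamma(v_k;Z)\ge(\Lambda/4-1)f_kv_k.$$
These ranges of levels are disjoint for different $k$. Integrating over them gives
$$\int_0^\infty(Y-Z)^+dt\ge\epsilon(\Lambda/4-1)\sum_{k\in\mathcal K}2^kf_kv_k\ge S,$$
because $\epsilon(\Lambda/4-1)=65/4-\epsilon\ge16$. This proves (11). ∎
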